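\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\convP}{\overset{P}{\to}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\hsig}{\widehat{\sigma}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A short proof that the score and Wald confidence sets for the local average treatment effect agree up to order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Smucler, Lanni and Masip (2025). The theorem says that, at a fixed law and with probability tending to one, the score confidence set for the local average treatment effect is an interval whose endpoints lie within $O_{P}(1/n)$ of those of the doubly robust Wald interval. Existing comparisons of these two sets solve a quadratic inequality and then study its roots. We use instead that the standard error in the score test is a Lipschitz function of the value being tested, with a constant of order $1/\sqrt{n}$. This follows from the triangle inequality, and it gives both the shape of the set and a finite-sample bound on its endpoints. The proof is self-contained and requires no rates for the nuisance estimators. It also covers laws with zero asymptotic variance, which the original statement allows but the original argument does not treat.
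\end{abstract}

\section{Introduction}

An analyst who uses an instrumental variable often cannot tell in advance whether it is weak. This matters because a confidence set that is always bounded, such as a Wald interval, cannot be uniformly valid when the instrument may be arbitrarily weak \citep{gleser,dufour}. A remedy that goes back to \cite{anderson} and \cite{fieller} is to invert a test. For the local average treatment effect, \cite{ma} inverts a score test built from an estimated influence function, and proves that the resulting score confidence set is uniformly valid.

\cite{smucler} showed that this protection is essentially free when the instrument is strong. Their main result, Theorem 1 of their paper, compares the score confidence set with the Wald interval centred at the doubly robust/double machine learning (DRML) estimator of \cite{chernozhukov}. At a fixed law, the endpoints of the two differ by $O_{P}(1/n)$. Their proof describes the set by a quadratic inequality whose coefficients involve five empirical moments. It determines the limiting signs of the leading coefficient and of the discriminant, and then expands the midpoint of the roots and their squared distance in two separate calculations.

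Similar comparisons are known in other models. \cite{kang}, for randomized experiments, and \cite{angrist}, for just-identified linear models, use closed forms of Fieller's type to display the robust interval as a shifted and rescaled Wald interval. Such formulas organize the algebra more compactly, but they too come from solving the quadratic. \cite{chang} bound the Hausdorff distance between self-normalized and Wald confidence sets in linear regression of growing dimension. Two ingredients of our argument have appeared before. That the Wald interval results from evaluating the standard error of the test at the point estimate is well known; see, for example, \cite{zhong}. Also, Theorem 3 of \cite{xia} bounds the error of the linear instrumental variable estimator in terms of the usual standard error and a seminorm of that same error. This is a coverage bound rather than a description of an inverted test, but it is the closest precedent we know for our inequality \eqref{eq:self}.

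The contribution of this note is a proof of the theorem of \cite{smucler} in which no quadratic appears. First, we show by the triangle inequality that, in any sample in which the instrument is significant, the score confidence set is an interval whose endpoints are within an explicit distance of the Wald endpoints. There is no discriminant, case analysis or expansion. Second, we show by Markov's inequality and the law of large numbers that this distance is $O_{P}(1/n)$. Here we prove the convergence of the empirical moments that we need, which \cite{smucler} state without proof. Finally, we recover their comparison of diameters.

\section{Setup}\label{sec:setup}

We work in the setting of \cite{smucler}. An observation $O=(Y,A,Z,X)$ with law $P$ consists of a real outcome $Y$, a treatment $A\in\{0,1\}$, an instrument $Z\in\{0,1\}$ and covariates $X$. Write
$$
m_{P}(Z\mid X)=P(Z\mid X),\quad r_{P}(Z,X)=E_{P}(A\mid Z,X),\quad g_{P}(Z,X)=E_{P}(Y\mid Z,X),
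$$
and $\eta_{P}=(m_{P},r_{P},g_{P})$. The estimand is
$$
\varphi(P):=\frac{E_{P}\{g_{P}(1,X)-g_{P}(0,X)\}}{E_{P}\{r_{P}(1,X)-r_{P}(0,X)\}}.
$$
Its definition presupposes that $0<P(Z=1\mid X)<1$ almost surely, and we assume this throughout. Under the causal assumptions of \cite{imbens}, imposed conditionally on $X$, it is the local average treatment effect. Those assumptions play no role below.

For $\eta=(m,r,g)$, let
\begin{align*}
\psi_{a,\eta}&:=\frac{2Z-1}{m(Z\mid X)}\{A-r(Z,X)\}+r(1,X)-r(0,X),\\
\psi_{b,\eta}&:=\frac{2Z-1}{m(Z\mid X)}\{Y-g(Z,X)\}+g(1,X)-g(0,X).
\end{align*}
Given an estimator $\widehat{\eta}=(\widehat{m},\widehat{r},\widehat{g})$ and $j\in\{a,b\}$, we abbreviate $\psi_{j}=\psi_{j,\eta_{P}}$ and $\hpsi_{j}=\psi_{j,\widehat{\eta}}$. The weighted residuals in $\psi_{a}$ and $\psi_{b}$ have mean zero, so $\varphi(P)=E_{P}\psi_{b}/E_{P}\psi_{a}$.

The data are independent draws $O_{1},\dots,O_{n}$ from $P$. For a function $f$ of $O$ we put
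$$
\Pn f=\frac{1}{n}\sum_{i=1}^{n}f(O_{i}),\qquad \Vert f\Vert_{n}^{2}=\Pn f^{2},\qquad \Vert f\Vert^{2}=\int f^{2}\,dP,
$$
where $\widehat{\eta}$ is held fixed in the integral. We fix $\alpha\in(0,1)$ and denote by $z$ the standard normal quantile of order $1-\alpha/2$.

\section{The score confidence set}\label{sec:score}

The score confidence set is
\begin{equation}\label{eq:score}
C_{n}:=\left\{\theta\in\mathbb{R}:\ \sqrt{n}\,\big\vert\Pn(\hpsi_{b}-\theta\hpsi_{a})\big\vert\leq z\,\Vert\hpsi_{b}-\theta\hpsi_{a}\Vert_{n}\right\}.
\end{equation}
Squaring both sides gives the quadratic inequality of \cite{smucler}. As in that inequality, a value of $\theta$ at which both sides vanish belongs to $C_{n}$. When $\Pn\hpsi_{a}\neq0$, the DRML estimator, its estimated asymptotic standard deviation and the Wald interval are
$$
\hphi:=\frac{\Pn\hpsi_{b}}{\Pn\hpsi_{a}},\qquad
\hsig:=\frac{\Vert\hpsi_{b}-\hphi\,\hpsi_{a}\Vert_{n}}{\vert\Pn\hpsi_{a}\vert},\qquad
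W_{n}:=\left[\hphi-\frac{z\hsig}{\sqrt{n}},\ \hphi+\frac{z\hsig}{\sqrt{n}}\right].
$$
To compare $C_{n}$ with $W_{n}$, we introduce
$$
w(\theta):=\frac{z\,\Vert\hpsi_{b}-\theta\hpsi_{a}\Vert_{n}}{\sqrt{n}\,\vert\Pn\hpsi_{a}\vert},\qquad
\rho_{n}:=\frac{z\,\Vert\hpsi_{a}\Vert_{n}}{\sqrt{n}\,\vert\Pn\hpsi_{a}\vert}.
$$
Then $w(\hphi)=z\hsig/\sqrt{n}$, and after dividing the inequality in \eqref{eq:score} by $\sqrt{n}\,\vert\Pn\hpsi_{a}\vert$ we have
\begin{equation}\label{eq:two_sets}
C_{n}=\{\theta:\vert\theta-\hphi\vert\leq w(\theta)\},\qquad W_{n}=\{\theta:\vert\theta-\hphi\vert\leq w(\hphi)\}.
\end{equation}
The two sets differ only because $w$ is not constant, and the triangle inequality for $\Vert\cdot\Vert_{n}$ limits how fast it can vary:
\begin{equation}\label{eq:lip}
\vert w(\theta)-w(\theta')\vert\leq\rho_{n}\vert\theta-\theta'\vert\quad\text{for all }\theta,\theta'\in\mathbb{R}.
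\end{equation}
When $\Pn\hpsi_{a}=0$ we set $\rho_{n}=\infty$ and $\hphi=\hsig=0$. The following proposition is deterministic, and its proof uses only \eqref{eq:two_sets} and \eqref{eq:lip}.

\begin{proposition}\label{prop:finite}
If $\rho_{n}<1$, then $C_{n}=[\hphi-w_{1},\ \hphi+w_{2}]$ for some $w_{1},w_{2}\geq0$ that satisfy
$$
\left\vert w_{k}-\frac{z\hsig}{\sqrt{n}}\right\vert\leq\frac{\rho_{n}}{1-\rho_{n}}\,\frac{z\hsig}{\sqrt{n}},\qquad k=1,2.
$$
\end{proposition}

The number $\rho_{n}$ is the critical value $z$ divided by the absolute score statistic for the hypothesis $E_{P}\psi_{a}=0$. Thus $\rho_{n}<1$ means that the effect of the instrument on the treatment is significant at level $\alpha$, which is the familiar condition for sets of this kind to be bounded \citep{fieller,kang,smucler}. We also note that \eqref{eq:lip} does not use an inner product. Proposition \ref{prop:finite} therefore remains true if $\Vert\cdot\Vert_{n}$ is replaced throughout by any seminorm. This covers centred and cluster-robust standard errors, as well as the maximum of several of them, for which $C_{n}$ is no longer defined by a single quadratic.

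\section{Asymptotic behaviour at a fixed law}\label{sec:asymp}

We now let $n\to\infty$ with $P$ fixed. We will assume that, for some constants $K<\infty$ and $\epsilon>0$,
\begin{align}
&\widehat{\eta}\text{ is independent of }(O_{1},\dots,O_{n}),\label{eq:split}\\
&\vert Y\vert\leq K\text{ almost surely},\label{eq:bounded}\\
&\widehat{m}(Z\mid X)\geq\epsilon\text{ and }m_{P}(Z\mid X)\geq\epsilon\text{ almost surely},\label{eq:positive}\\
&\Vert\widehat{m}-m_{P}\Vert+\Vert\widehat{r}-r_{P}\Vert+\Vert\widehat{g}-g_{P}\Vert=o_{P}(1).\label{eq:consistent}
\end{align}
These are conditions (2), (3), (4) and (6) of \cite{smucler}. When $E_{P}\psi_{a}\neq0$, they make each of the two factors in the bound of Proposition \ref{prop:finite} of order $O_{P}(1/\sqrt{n})$. This gives the theorem.

\begin{theorem}[\citealp{smucler}]\label{theo:main}
Suppose that \eqref{eq:split}--\eqref{eq:consistent} hold and $E_{P}\psi_{a}\neq0$. Then there are random variables $R_{1,n}$ and $R_{2,n}$, both $O_{P}(1/n)$, such that
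$$
P\left\{C_{n}=\left[\hphi-\frac{z\hsig}{\sqrt{n}}-R_{1,n},\ \hphi+\frac{z\hsig}{\sqrt{n}}+R_{2,n}\right]\right\}\to1.
$$
\end{theorem}

The original statement also assumes that $\Vert\widehat{m}-m_{P}\Vert\max\{\Vert\widehat{g}-g_{P}\Vert,\Vert\widehat{r}-r_{P}\Vert\}=o_{P}(n^{-1/2})$. That condition serves to establish the coverage of the two sets, and is not needed to compare them. Theorem \ref{theo:main} also holds under cross-fitting with a fixed number of folds, provided each fitted nuisance satisfies \eqref{eq:positive} and \eqref{eq:consistent}. Indeed, \eqref{eq:split} is used only in \eqref{eq:markov} below. That step can be applied within each fold, and $\Vert\hpsi_{j}-\psi_{j}\Vert_{n}^{2}$ is a weighted average of its within-fold versions.

The variance of the nonparametric influence function of $\varphi$ at $P$ is
$$
\sigma_{P}^{2}:=\frac{\Vert\psi_{b}-\varphi(P)\psi_{a}\Vert^{2}}{(E_{P}\psi_{a})^{2}}.
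$$
The argument of \cite{smucler} implicitly takes $\sigma_{P}>0$, since the limit of their rescaled discriminant is a multiple of $\sigma_{P}^{2}$ and they later divide by $\hsig^{2}$. The hypotheses do not guarantee this. For example, if $Y=A$ and $\widehat{g}=\widehat{r}$, then $\hsig$ and the discriminant are zero in every sample. Our proof needs no separate treatment of such laws. In the example, Proposition \ref{prop:finite} gives $C_{n}=W_{n}=\{1\}$ whenever $\rho_{n}<1$.

The comparison of diameters follows from the theorem as it does in \cite{smucler}.

\begin{corollary}\label{coro:main}
Under the assumptions of Theorem \ref{theo:main}, $\sqrt{n}\,\diam(C_{n})\convP2z\sigma_{P}$. Hence, if $I_{n}$ is an interval of length $2z\widetilde{s}/\sqrt{n}$ and $\widetilde{s}\convP s_{P}>\sigma_{P}$, then $P\{\diam(C_{n})<\diam(I_{n})\}\to1$.
\end{corollary}

In Corollary 1 of \cite{smucler}, $\sigma_{P}^{2}$ is the efficiency bound of the model, and $I_{n}$ is the Wald interval of a regular and asymptotically linear estimator with asymptotic variance $s_{P}^{2}\neq\sigma_{P}^{2}$. The asymptotic variance of such an estimator is at least the efficiency bound \citep[Theorem 25.20]{vaart}, so $s_{P}>\sigma_{P}$ and Corollary \ref{coro:main} applies.

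\section*{Appendix}

This appendix proves the three results in the order in which they were stated.

\begin{proof}[Proof of Proposition \ref{prop:finite}]
By \eqref{eq:lip}, the two maps $\theta\mapsto\theta\pm w(\theta)$ are continuous and their difference quotients are at least $1-\rho_{n}>0$. They are therefore increasing bijections of $\mathbb{R}$. Define $\theta_{1}$ and $\theta_{2}$ by $\theta_{1}+w(\theta_{1})=\hphi=\theta_{2}-w(\theta_{2})$, and let $w_{k}:=w(\theta_{k})=\vert\theta_{k}-\hphi\vert$. By \eqref{eq:two_sets},
$$
C_{n}=\{\theta:\theta-w(\theta)\leq\hphi\leq\theta+w(\theta)\}=[\theta_{1},\theta_{2}]=[\hphi-w_{1},\ \hphi+w_{2}].
$$
Applying \eqref{eq:lip} to $\theta_{k}$ and $\hphi$ gives
\begin{equation}\label{eq:self}
\vert w_{k}-w(\hphi)\vert\leq\rho_{n}w_{k}\leq\rho_{n}w(\hphi)+\rho_{n}\vert w_{k}-w(\hphi)\vert.
\end{equation}
Since $w(\hphi)=z\hsig/\sqrt{n}$, rearranging yields the stated bound.
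\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We first check that $\hpsi_{a}$ and $\hpsi_{b}$ are consistent. With $\delta=\widehat{g}-g_{P}$,
$$
\hpsi_{b}-\psi_{b}=(2Z-1)\left\{\frac{m_{P}-\widehat{m}}{\widehat{m}\,m_{P}}\,(Y-g_{P})-\frac{\delta}{\widehat{m}}\right\}+\delta(1,X)-\delta(0,X).
$$
Each value $u\in\{0,1\}$ of $Z$ has positive probability given $X$, so \eqref{eq:positive} implies $m_{P}(u\mid X)\geq\epsilon$ almost surely, and hence $\epsilon\Vert\delta(u,X)\Vert^{2}\leq\Vert\delta\Vert^{2}$. Therefore, by \eqref{eq:bounded}--\eqref{eq:consistent},
$$
\Vert\hpsi_{b}-\psi_{b}\Vert\leq2K\epsilon^{-2}\Vert\widehat{m}-m_{P}\Vert+(\epsilon^{-1}+2\epsilon^{-1/2})\Vert\delta\Vert=o_{P}(1).
$$
Replacing $(Y,g,K)$ by $(A,r,1)$ gives $\Vert\hpsi_{a}-\psi_{a}\Vert=o_{P}(1)$. By \eqref{eq:split}, Markov's inequality given $\widehat{\eta}$, and bounded convergence, for $j\in\{a,b\}$ and every $t>0$,
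\begin{equation}\label{eq:markov}
P\left(\Vert\hpsi_{j}-\psi_{j}\Vert_{n}>t\right)\leq E\min\left\{1,\ t^{-2}\Vert\hpsi_{j}-\psi_{j}\Vert^{2}\right\}\to0.
\end{equation}
Replacing $\psi_{j}$ by $\hpsi_{j}$ changes $\Pn\psi_{j}$ and $\Vert\psi_{j}\Vert_{n}$ by at most $\Vert\hpsi_{j}-\psi_{j}\Vert_{n}$. As $\psi_{j}$ is bounded, the law of large numbers then gives $\Pn\hpsi_{j}\convP E_{P}\psi_{j}$ and $\Vert\hpsi_{j}\Vert_{n}\convP\Vert\psi_{j}\Vert$.

Since $E_{P}\psi_{a}\neq0$, it follows that $\hphi\convP\varphi(P)$, $\hsig=O_{P}(1)$ and $\rho_{n}=O_{P}(1/\sqrt{n})$. In particular, $P(\rho_{n}\leq1/2)\to1$. On that event Proposition \ref{prop:finite} shows that $C_{n}$ has the required form, with $R_{k,n}:=w_{k}-z\hsig/\sqrt{n}$ and
$$
\vert R_{k,n}\vert\leq2\rho_{n}\,z\hsig/\sqrt{n}=O_{P}(1/n).
$$
Setting $R_{k,n}=0$ outside the event completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:main}]
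The norms $\Vert\hpsi_{b}-\hphi\,\hpsi_{a}\Vert_{n}$ and $\Vert\psi_{b}-\varphi(P)\psi_{a}\Vert_{n}$ differ by at most
$$
\Vert\hpsi_{b}-\psi_{b}\Vert_{n}+\vert\hphi\vert\,\Vert\hpsi_{a}-\psi_{a}\Vert_{n}+\vert\hphi-\varphi(P)\vert\,\Vert\psi_{a}\Vert_{n},
$$
which is $o_{P}(1)$ by the preceding proof. The law of large numbers and $\Pn\hpsi_{a}\convP E_{P}\psi_{a}$ then give $\hsig\convP\sigma_{P}$. By Theorem \ref{theo:main}, with probability tending to one $\sqrt{n}\,\diam(C_{n})$ equals $2z\hsig+\sqrt{n}(R_{1,n}+R_{2,n})$, which converges in probability to $2z\sigma_{P}$. The second claim follows because $\sqrt{n}\,\diam(I_{n})\convP2zs_{P}>2z\sigma_{P}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{anderson}
Anderson, T.~W. and Rubin, H. (1949).
Estimation of the parameters of a single equation in a complete system of stochastic equations.
\emph{The Annals of Mathematical Statistics}, 20(1):46--63.

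\bibitem[Angrist and Koles\'ar(2024)]{angrist}
Angrist, J. and Koles\'ar, M. (2024).
One instrument to rule them all: The bias and coverage of just-ID IV.
\emph{Journal of Econometrics}, 240(2):105398. arXiv:2110.10556.

\bibitem[Chang and Kuchibhotla(2024)]{chang}
Chang, W. and Kuchibhotla, A.~K. (2024).
Confidence sets for $Z$-estimation problems using self-normalization.
arXiv:2407.12278, version of July 2024.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018).
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1):C1--C68.

\bibitem[Dufour(1997)]{dufour}
Dufour, J.-M. (1997).
Some impossibility theorems in econometrics with applications to structural and dynamic models.
\emph{Econometrica}, 65(6):1365--1387.

\bibitem[Fieller(1954)]{fieller}
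Fieller, E.~C. (1954).
Some problems in interval estimation.
\emph{Journal of the Royal Statistical Society, Series B}, 16(2):175--185.

\bibitem[Gleser and Hwang(1987)]{gleser}
Gleser, L.~J. and Hwang, J.~T. (1987).
The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models.
\emph{The Annals of Statistics}, 15(4):1351--1362.

\bibitem[Imbens and Angrist(1994)]{imbens}
Imbens, G.~W. and Angrist, J.~D. (1994).
Identification and estimation of local average treatment effects.
\emph{Econometrica}, 62(2):467--475.

\bibitem[Kang et~al.(2018)]{kang}
Kang, H., Peck, L., and Keele, L. (2018).
Inference for instrumental variables: A randomization inference approach.
\emph{Journal of the Royal Statistical Society, Series A}, 181(4):1231--1254. arXiv:1606.04146.

\bibitem[Ma(2023)]{ma}
Ma, Y. (2023).
Identification-robust inference for the LATE with high-dimensional covariates.
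arXiv:2302.09756.

\bibitem[Smucler et~al.(2025)]{smucler}
Smucler, E., Lanni, L., and Masip, D. (2025).
A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test.
arXiv:2506.10449.

\bibitem[van~der Vaart(2000)]{vaart}
van~der Vaart, A.~W. (2000).
\emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem[Xia et~al.(2024)]{xia}
Xia, E., Wainwright, M.~J., and Newey, W. (2024).
Instrumental variables: A non-asymptotic viewpoint.
arXiv:2410.02015.

\bibitem[Zhong et~al.(2024)]{zhong}
Zhong, Z., Johansson, P., and Zhang, J.~L. (2024).
A two-stage inference procedure for sample local average treatment effects in randomized experiments.
arXiv:2409.13300.

\end{thebibliography}

\end{document}
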